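# A Short Convergence Proof for Critical Region Projection in Multi-area Economic Dispatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given for the finite-step convergence and optimality of the critical region projection method of Guo, Tong, Wu, Zhang, and Sun. One exact expansion of the local Lagrangian supplies every property of the optimal cost that is needed. One evaluation of the coordinator's Lagrangian then bounds the cost error and the generation error together. No structure theorem of multi-parametric programming is invoked, and no dual program is computed. Two 6-bus examples show that the step-size bound and the active set in the original statement must be read with care.

## I. Introduction

### A. Motivation

Neighboring system operators can lower their total cost by coordinating tie-line flows, but they are reluctant to pool their network and cost data. Each round of communication also takes time, so methods that stop after finitely many rounds are of particular interest.

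Critical region projection (CRP) [1] is such a method. The main result on it [1, Theorem 2] says that CRP stops after a bounded number of iterations, and that its cost and generations approach the joint optimum as two tolerances vanish. This paper derives both statements directly from the Karush-Kuhn-Tucker (KKT) conditions.

### B. Related Works

The closest work is [1], which contains the only proof for CRP known to the present author. That proof imports the continuity, convexity, and differentiability of the optimal cost from multi-parametric quadratic programming [2], [3]. For optimality, it writes out the dual of the master problem using an inverse Hessian, expands the duality gap term by term, and passes to an auxiliary quadratic program (QP). The final comparison with this QP has a gap, explained in Section V-C.

Other algorithms also proceed one region at a time. Louveaux [4] eliminates the cells of a piecewise convex program by cutting planes. Guo, Bose, and Tong [5] treat tie-line scheduling with linear costs by accumulating subgradients. Neither result covers the update or the stopping rule of CRP. The counting argument used below, that no region is visited twice, is the one underlying [1], [4], [5].

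The remaining ingredients are also known. Critical regions are constructed as in [1]–[3], and gradient projection is due to Rosen [6]. The formula for the gradient of an optimal cost in terms of multipliers is treated by Baotić [7]. Inequality (5) below is the perturbation inequality of [8, Sec. 5.6] with its quadratic term retained, and (7) is the usual descent lemma [9]. Testing a point a short way toward the optimum is a standard device in the analysis of conditional gradient methods.

### C. Summary of Contributions

The contribution is a shorter route to the theorem. The identity (8) replaces the imported structure theorem. The single estimate (14) replaces the explicit dual, the auxiliary QP, and the separate argument for the generations. The only outside facts used are the existence of solutions and the KKT conditions for convex QPs, together with Carathéodory's theorem for cones.

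The optimality statement is proved as it stands in [1]. The termination statement is false in its most literal reading, and is proved with the following three clarifications.

i) In the bound $\alpha<2/M_k$, the number $M_k$ is the largest eigenvalue of the *Hessian*. This is how it is used in [1, (34)], although the statement there names a matrix equal to half the Hessian. With the printed constant, CRP can cycle (Section V-A).

ii) The distance $l_k$ to the boundary is measured in multiples of the step direction. Then $\alpha<l_k$ keeps the iterate feasible, which is its role in [1].

iii) If the binding constraints of the master problem are linearly dependent, its active set is an independent subset that carries the multipliers. A similar convention is adopted in [1] for the local problems. Without it, CRP can freeze at a non-optimal point (Section V-B).

Sections II and III describe the model and the method. Section IV proves the theorem, and Section V gives the examples.

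## II. Problem Decomposition

### A. Joint Economic Dispatch Model

Let $g$ collect the generations of all areas and let $x$ collect the boundary phase angles, written $\bar\theta$ in [1]. After the internal angles are eliminated, the joint economic dispatch (JED) has the form

$$
\begin{aligned}
\min_{g,x}\quad & c(g)=g^TAg+b^Tg,\\
\text{subject to}\quad & w_j(g,x)=0\ \ (j\in\mathcal E),\qquad w_j(g,x)\le 0\ \ (j\notin\mathcal E),\\
& x\in\Theta=\{x\mid Hx+h\le 0\},
\end{aligned}\tag{1}
$$

where $w(g,x)=Gg+Fx+f$. The equalities are the DC load flow equations at the boundary buses. The inequalities in $w$ are the internal line limits and the lower and upper generation limits, so feasible generations are bounded. The polyhedron $\Theta$ expresses the boundary constraints. Any number of areas is allowed.

As in the theory [2], [3] on which [1] relies, $A$ is symmetric positive definite; see Section IV-B for the semidefinite case. Write $\|u\|_A^2=u^TAu$. Assumptions A1 and A2 of [1] serve only to reach the form (1). The others are:

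A3) Every $x\in\Theta$ admits a feasible $g$;

A4) Problem (1) has exactly one optimal solution;

A5) For each fixed $x\in\Theta$, the rows of $G$ that are binding at the optimal $g$, equalities included, are linearly independent.

### B. Local Optimization

For fixed $x\in\Theta$, problem (1) separates into one QP per area. Let $g(x)$ be the combined solution and $\lambda(x)$ its multiplier vector, which is unique by A5. Define

$$
J(x)=c(g(x)),\qquad p(x)=F^T\lambda(x).
$$

Let $\mathcal A_1,\dots,\mathcal A_K$ be the sets of binding constraints that occur as $x$ ranges over $\Theta$. Since $A\succ0$ and A5 holds, the linear system

$$
2Ag+b+G^T\lambda=0,\qquad w_j(g,x)=0\ \ (j\in\mathcal A_k),\qquad \lambda_j=0\ \ (j\notin\mathcal A_k)\tag{2}
$$

is nonsingular. Its solution $(g_k(x),\lambda_k(x))$ is affine in $x$ and is defined for all $x$. The remaining KKT conditions are $-\lambda_{k,j}(x)\le0$ for $j\in\mathcal A_k\setminus\mathcal E$ and $w_j(g_k(x),x)\le 0$ for $j\notin\mathcal A_k$. Write them as $S_kx+s_k\le0$, with redundant rows removed if desired. The $k$th *critical region* and its quadratic cost are

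$$
\Theta_k=\{x\in\Theta\mid S_kx+s_k\le0\},\qquad q_k(x)=c(g_k(x)).\tag{3}
$$

By the KKT conditions, these closed polyhedra cover $\Theta$, and on $\Theta_k$ one has $g=g_k$, $\lambda=\lambda_k$, and $J=q_k$. With $R_k$ the linear part of $g_k$, put

$$
\bar A_k=R_k^TAR_k,\qquad M_k=\text{the largest eigenvalue of }\nabla^2q_k=2\bar A_k,\qquad M=\max_kM_k.\tag{4}
$$

***Lemma 1:*** For $x\in\Theta_k$,

$$
J(x')\ge J(x)+p(x)^T(x'-x)+\|g(x')-g(x)\|_A^2\qquad(x'\in\Theta),\tag{5}
$$

$$
q_k(x')= J(x)+p(x)^T(x'-x)+\|R_k(x'-x)\|_A^2\qquad(\text{all }x'),\tag{6}
$$

$$
J(x')\le J(x)+p(x)^T(x'-x)+\tfrac M2\|x'-x\|^2\qquad(x'\in\Theta).\tag{7}
$$

*Proof:* The function $c(g')+\lambda(x)^Tw(g',x')$ is quadratic in $(g',x')$. At $(g(x),x)$, its value is $J(x)$ by complementarity and its gradient is $(0,p(x))$ by stationarity. Hence, identically,

$$
c(g')+\lambda(x)^Tw(g',x')=J(x)+p(x)^T(x'-x)+\|g'-g(x)\|_A^2.\tag{8}
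$$

For $g'=g(x')$ the multiplier term is nonpositive, which gives (5). For $g'=g_k(x')$ it vanishes by (2), which gives (6).

For (7), let $v=x'-x$ and $\phi(\tau)=J(x+\tau v)$. Split $[0,1]$ into finitely many closed intervals, on each of which $x+\tau v$ stays in one critical region. On each interval, endpoints included, (6) gives $\phi'(\tau)=p(x+\tau v)^Tv$ and $\phi''\le M\|v\|^2$. The formula for $\phi'$ does not depend on the region, so the one-sided derivatives agree where intervals meet. Thus $\phi'(\tau)\le\phi'(0)+\tau M\|v\|^2$ on $[0,1]$, and integration gives (7). $\square$

In particular, $\nabla q_k(x)=p(x)$ on $\Theta_k$, and this vector is the gradient of $J$ relative to $\Theta$.

### C. Coordinator's Optimization

The JED amounts to minimizing $J$ over $\Theta$. Let $x^*$ be the minimizer. The coordinator learns $J$ on one critical region at a time, and there it solves the *master problem*

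$$
\min_x\ q_k(x)\quad\text{subject to}\quad S_kx+s_k\le0,\quad Hx+h\le0.\tag{9}
$$

This convex QP is feasible and bounded below, so it has a solution. For multipliers $\mu,\nu\ge0$, its Lagrangian and dual function are

$$
\Lambda(x)=q_k(x)+\mu^T(S_kx+s_k)+\nu^T(Hx+h),\qquad D(\mu,\nu)=\inf_x\Lambda(x).\tag{10}
$$

## III. The CRP Method

Fix a tolerance $\epsilon>0$, a step size $\alpha>0$, and a starting point $x^{(0)}\in\Theta$. Iteration $t=0,1,\dots$ of the method of [1] has three steps.

1) The areas solve their problems at $x^{(t)}$. Their reports determine a region $\Theta_k$ containing $x^{(t)}$, together with $q_k$.

2) The coordinator solves (9), obtaining a point $y_k$ and multipliers $(\mu,\nu)$. If $\|\mu\|^2<\epsilon$, it sets $t_\epsilon=t$ and outputs $y_k$.

3) Otherwise it sets

$$
x^{(t+1)}=y_k+\alpha d_k,\qquad d_k=-P\,p(y_k),
$$

where $P$ is the orthogonal projector onto the null space of the active rows of $H$.

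Here the *active set* $\mathcal W$ is a linearly independent set of binding rows of (9), outside which the multipliers vanish. If the binding rows are independent, all of them may be taken. Otherwise, Carathéodory's theorem for cones provides multipliers with independent support. The convention therefore concerns the solver's output and places no condition on the power system.

As in [1], the solver's output is regarded as determined by $k$. Put

$$
l_k=\sup\{\tau\ge0\mid y_k+\tau d_k\in\Theta\}.
$$

## IV. Performance Analysis

### A. Finite-step Convergence and Optimality

***Theorem 1*** (Theorem 2 of [1], read as in Section I-C): Under A3–A5, CRP has the following properties.

i) If the master problems are solved exactly and

$$
0<\alpha<\min_k\min\{2/M_k,\ l_k\},\tag{11}
$$

then CRP stops at some $t_\epsilon<K$.

ii) Suppose that CRP stops with output $y$, where the last master problem is solved only to accuracy $\epsilon_1\in(0,1]$. That is, $y\in\Theta_k$, $\mu,\nu\ge0$, and $J(y)-D(\mu,\nu)<\epsilon_1$. Then

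$$
\big[J(y)-J(x^*)\big]+\|g(y)-g(x^*)\|_A^2\le(1+\beta)\sqrt{\epsilon_1}+\gamma\sqrt\epsilon,\tag{12}
$$

where $\beta$ and $\gamma$ depend only on the problem data. In particular, $c(g(y))\to c(g(x^*))$ and $g(y)\to g(x^*)$ as $\epsilon,\epsilon_1\to0$.

*Proof:* i) Suppose that iteration $t$ uses region $k$ and does not stop, so that $\mu\ne0$. Stationarity in (9) reads

$$
p(y_k)+S_k^T\mu+H^T\nu=0.
$$

If $d_k=0$, then $p(y_k)$ is a combination of the active rows of $H$, and this equation is a nontrivial linear relation among the rows in $\mathcal W$. Hence $d_k\neq0$.

Since $\alpha<l_k$, the point $x^{(t+1)}$ lies in $\Theta$, and the next iteration uses a region $\Theta_{k'}$ containing it. As $p(y_k)^Td_k=-\|d_k\|^2$, inequality (7) gives

$$
J(y_{k'})\le J(x^{(t+1)})\le J(y_k)-\alpha\Big(1-\frac{\alpha M}2\Big)\|d_k\|^2<J(y_k).\tag{13}
$$

The minimum of $J$ over the current region thus decreases strictly at every iteration. No region is used twice, so $t_\epsilon\le K-1$.

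ii) Let $v=x^*-y$ and $\tau\in(0,1]$. The point $y+\tau v$ lies in $\Theta$, and $S_ky+s_k\le0$ implies

$$
S_k(y+\tau v)+s_k\le\tau(S_kx^*+s_k).
$$

By the bound on the duality gap, (10), and (6),

$$
J(y)-\epsilon_1<\Lambda(y+\tau v)\le J(y)+\tau\,p(y)^Tv+\tau^2\|R_kv\|_A^2+\tau\,\mu^T(S_kx^*+s_k).
$$

Cancel $J(y)$, divide by $\tau$, and apply (5) with $x=y$ and $x'=x^*$:

$$
\begin{aligned}
J(y)-J(x^*)+\|g(y)-g(x^*)\|_A^2&\le-p(y)^Tv\\
&\le\frac{\epsilon_1}{\tau}+\tau\|R_kv\|_A^2+\mu^T(S_kx^*+s_k).
\end{aligned}\tag{14}
$$

Now $R_kv=g_k(x^*)-g(y)$, where $g(y)$ obeys the generation limits and $k$ takes finitely many values. Hence $\|R_kv\|_A^2\le\beta$ for a constant $\beta$. By the stopping rule, the last term of (14) is at most $\gamma\sqrt\epsilon$, where $\gamma=\max_k\|S_kx^*+s_k\|$. The choice $\tau=\sqrt{\epsilon_1}$ gives (12). Both terms on the left of (12) are nonnegative, so both tend to zero. $\square$

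### B. Complements

The following remarks are not needed for Theorem 1. In the first two, $M$ may be any positive upper bound on the $M_k$.

i) *A linear error bound.* The proof in [1] aims at a cost error of order $\epsilon+\epsilon_1$. This order also follows from (14) when the load flow determines $x$ as an affine function of $g$, as it does in a connected network with positive reactances and a reference bus. In that case $\|g(y)-g(x^*)\|_A^2\ge m\|v\|^2$ for a constant $m\in(0,M]$. Take $\tau=m/M$ and $\sigma=\max_k\|S_k\|$. Then

$$
\tau\|R_kv\|_A^2\le\frac m2\|v\|^2,\qquad \mu^T(S_kx^*+s_k)\le\mu^TS_kv\le\frac{\sigma^2\epsilon}{2m}+\frac m2\|v\|^2 .
$$

Hence $J(y)-J(x^*)\le M\epsilon_1/m+\sigma^2\epsilon/(2m)$.

ii) *Termination with an inexact solver.* Part i) assumes exact solutions, as does [1, (38)]. Suppose instead that every master problem is solved to accuracy $\epsilon_1$, with multipliers supported on an independent set $\mathcal W$. Suppose also that $\alpha M<2$ and that the iterates stay in $\Theta$. Let $y$ be the computed point, $d=-Pp(y)$, and $r=\nabla\Lambda(y)$. Then

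$$
J(y)-\epsilon_1<\Lambda(y-r/M)\le J(y)-\frac{\|r\|^2}{2M},
$$

so $\|r\|^2<2M\epsilon_1$. There are finitely many independent sets $\mathcal W$, so $\|PS_k^T\mu\|\ge\kappa\|\mu\|$ for a constant $\kappa>0$. Since $d=PS_k^T\mu-Pr$, a failed stopping test gives $\|d\|\ge\kappa\sqrt\epsilon-\sqrt{2M\epsilon_1}$. If $\epsilon_1/\epsilon$ is small enough, (7) yields

$$
J(x^{(t+1)})\le J(y)-\epsilon_1<D(\mu,\nu)\le\min_{\Theta_k}J .
$$

The regional minima again decrease strictly, and $t_\epsilon<K$.

iii) *Semidefinite costs.* Suppose only that $A\succeq0$, with (2) nonsingular for the binding set of every local solution, as CRP needs in order to form its regions. Local solutions are still unique, because any two would both solve the system (2) belonging to their midpoint. Lemma 1, part i), and (12) then hold with the same proofs. Convergence of the generations follows from that of the cost, since the generations feasible for (1) form a compact polyhedron on which $c$ has a unique minimizer by A4.

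## V. Examples

### A. 2-area 6-bus System

This example shows that the constant in (11) cannot be enlarged. Each area has one boundary bus with zero load and two internal buses. Each internal bus carries a load of $2$ and a unit with range $[0,10]$, and is joined to its boundary bus by a line whose limit is never reached. In each area, outputs $u_1,u_2$ cost

$$
u_1^2+u_2^2+10u_2 .
$$

One tie-line of unit reactance joins the areas, and the boundary bus of area 2 is the reference. Thus $x$ is the export of area 1. Let $\Theta=[-3,3]$.

An area with total output $z=4\pm x$ chooses $u_2=\frac12(z-5)_+$ and pays $z^2-\frac12(z-5)_+^2$, where $a_+=\max\{a,0\}$. Only its balance equation and the limit $u_2\ge0$ can bind. Assumptions A1–A5 hold, and

$$
J(x)=32+2x^2-\tfrac12(|x|-1)_+^2 .
$$

The three critical regions are listed in Table I.

**TABLE I.** Critical regions of the 6-bus system

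| $\Theta_k$ | $\bar A_k$ | $y_k$ | $d_k$ | $l_k$ | $\lVert\mu\rVert$ |
|---|---|---|---|---|---|
| $[-3,-1]$ | $3/2$ | $-1$ | $4$ | $1$ | $8$ |
| $[-1,1]$ | $2$ | $0$ | $0$ | $\infty$ | $0$ |
| $[1,3]$ | $3/2$ | $1$ | $-4$ | $1$ | $8$ |

Condition (11) allows $\alpha<1/2$. The printed condition of [1], which uses the eigenvalues of $\bar A_k$, allows $\alpha<1$. For any $\alpha\in(1/2,1)$, the step from $1$ lands at $1-4\alpha\in(-3,-1)$, and the step from $-1$ lands in $(1,3)$. With $x^{(0)}=2$ and $\epsilon\le64$, CRP alternates between the two outer regions forever.

### B. 2-area 6-bus System with a Minimum Export

This example shows that a convention on active sets is needed. In the same system, let $\Theta=[1,3]$ and add $8$ to the linear cost coefficient of both units in area 2. Then $J'(x)=3x-7$ on $\Theta$, so $x^*=7/3$.

Start at $x^{(0)}=1$. The limit $u_2\ge0$ binds in area 1, with multiplier function $2(1-x)$, so the critical region is the single point $\{1\}$. The master problem has two dependent binding rows, $2(x-1)\le0$ and $1-x\le0$. Stationarity reads $-4+2\mu-\nu=0$, which forces $\mu\ge2$. The stopping test therefore fails whenever $\epsilon\le4$.

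If every binding boundary row is used in $P$, then $P=0$ and CRP stays at $x=1$ for every step size. Under the convention of Section III, $\mathcal W$ consists of the first row alone. Then $P=1$, and for $0<\alpha<1/2$ the next iteration outputs $7/3$.

### C. Discussions

The optimality proof in [1] extends $q_k$ to all of $\Theta$ and infers $\min_\Theta q_k\le\min_\Theta J$ from convexity. Convexity does not give this. On $[-3,3]$, the convex differentiable function $x^2+\frac12(x-1)_+^2$ has minimum $0$, while its right-hand piece $x^2+\frac12(x-1)^2$ has minimum $1/3$.

What always lies below $J$ is the tangent plane of $q_k$ at a point of $\Theta_k$, by (5) and (6). Estimate (14) compares $J$ with this plane, and the curvature of $q_k$ enters only through a term proportional to $\tau$.

## VI. Conclusion

The convergence theorem for CRP follows from one expansion of the local Lagrangian. The resulting upper bound on the optimal cost prevents any critical region from recurring. The resulting lower bound, combined with the coordinator's Lagrangian at one point, controls both cost and generations at termination. The step-size constant $2/M$ is sharp when $M$ is taken from the Hessians.
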